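# Hard Thresholding Pursuit under Restricted Isometry: A Short Count of the Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bouchot, Foucart, and Hitczenko proved that Hard Thresholding Pursuit recovers every $s$-sparse vector from exact measurements in at most $3s$ iterations when the restricted isometry constant satisfies $\delta_{3s}\le 1/\sqrt5$. We give a short, self-contained proof showing that $s$ iterations suffice under the same hypothesis. Each iteration at least halves the energy of the missed entries, and a known counting argument then applies, with no sorting or grouping of the entries. An explicit example shows that $s$ cannot be lowered, however small the positive bound imposed on $\delta_{3s}$. The proof extends to measurement errors that are small relative to the $s$th largest entry, and to Graded Hard Thresholding Pursuit, for which $2s-1$ iterations suffice when $\delta_{5s}\le 1/\sqrt5$.

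*Key words and phrases:* compressive sensing, uniform sparse recovery, hard thresholding, restricted isometry property, number of iterations.

*AMS classification:* 65F10, 15A29, 94A12.

## 1 Introduction

Compressive sensing seeks to reconstruct an $s$-sparse vector $x\in\mathbb C^N$, meaning one with at most $s$ nonzero entries, from measurements $y=Ax+e$, where $A\in\mathbb C^{m\times N}$ and typically $m\ll N$. This note concerns the number of iterations that hard thresholding pursuit (HTP) spends on this task. Following Bouchot, Foucart, and Hitczenko [1], we distinguish two settings:

- the *idealized* one, where $e=0$ and the output should equal $x$;
- the *realistic* one, where $e$ may be nonzero and the output should lie within a multiple of $\|e\|_2$ of $x$.

The algorithm is due to Foucart [3]. It starts from $S^0=\emptyset$ and $x^0=0$ and computes, for $n\ge1$,

$$
\begin{aligned}
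(\mathrm{HTP}_1)\quad & S^n:=\text{index set of $s$ largest absolute entries of } x^{n-1}+A^*(y-Ax^{n-1}),\\
(\mathrm{HTP}_2)\quad & x^n:=\operatorname{argmin}\{\|y-Az\|_2:\ \operatorname{supp}(z)\subseteq S^n\}.
\end{aligned}
$$

Ties may be broken arbitrarily. Hypotheses on $A$ are expressed through the restricted isometry constant $\delta_k$, the least $\delta\ge0$ such that $(1-\delta)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta)\|z\|_2^2$ for all $k$-sparse $z$.

In the idealized setting, Maleki [7] obtained recovery in $s$ iterations for matrices of coherence below $1/(3s)$. Foucart [3] obtained recovery when $\delta_{3s}<1/\sqrt3$, with an iteration count depending on $x$. The main result of [1], Theorem 5 there, removes this dependence: *if $\delta_{3s}\le1/\sqrt5$, then every $s$-sparse vector is recovered in at most $cs$ iterations, where $c\le3$ depends only on $\delta_{3s}$, and $c\le2$ if $\delta_{3s}\le1/3$.*

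The proof in [1] starts from the geometric decay of $\|x-x^n\|_2$ and continues in four steps. An entrywise lemma bounds the time needed to capture the next few largest entries. The support is split into bands of comparable magnitude. An induction assigns a number of iterations to each band. Finally, these numbers are summed using the concavity of the logarithm. Such bands had already served in the iteration count for CoSaMP by Needell and Tropp [8]. For subspace pursuit, Satpathi and Chakraborty [9] shortened the first step by following the energy of the missed entries, whose decay goes back to Dai and Milenkovic [2]. They still rely on [1] for the other three steps.

We replace all four steps by one observation. If the energy of the missed entries is at least halved at each iteration, then the entries missed now outweigh all those missed at later iterations put together. Hence some entry is being missed for the last time, and this can happen only $s$ times. The result is the theorem of [1] with $c=1$ (Theorem 4), and this value is optimal (Proposition 5).

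Neither ingredient of the proof is new. The halving comes from the two estimates of [3], composed so as to follow the missed energy as in [2, 9]. The counting argument is a known fact about geometric sequences of subset sums, which arise in the analysis of the discrete Newton method; see Goemans, Gupta, and Jaillet [5], and [6], where the nonnegative case needed here is recorded as known. Our contribution is to combine the two, which we have not seen done. Both are proved in full below.

The same argument covers the realistic setting when $e$ is small enough (Theorem 6). It also covers the graded algorithm (GHTP) of [1], in which $S^n$ consists of $n$ indices instead of $s$ (Theorem 7). The nonuniform results of [1] are not considered here.

Our notation is as follows:

- $S:=\operatorname{supp}(x)$, and $T^n:=S\setminus S^n$ is the set of indices missed at iteration $n$;
- $x_s^*$ is the $s$th largest modulus of an entry of $x$, so that $|x_j|\ge x_s^*$ for all $j\in S$;
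- $z_U$ is the restriction of a vector $z$ to an index set $U$, and $A_U$ is the corresponding column submatrix of $A$;
- to a number $\delta\in[0,1)$ we associate
$$
\rho:=\sqrt{\frac{2\delta^2}{1-\delta^2}},\qquad \tau:=\frac{\sqrt{2(1+\delta)}}{1-\delta},\qquad \gamma:=\frac{1/\sqrt2-\rho}{\tau}.
$$

Note that $\rho^2\le1/2$ exactly when $\delta\le1/\sqrt5$, and that $\rho<1$ exactly when $\delta<1/\sqrt3$.

## 2 Preliminary Results

The main theorem needs only Subsections 2.1 and 2.2. Restricted isometry is used in the following form. If $\delta_{|U|}\le\delta$, then the eigenvalues of the Hermitian matrix $A_U^*A_U$ lie in $[1-\delta,1+\delta]$, so

$$
\|I-A_U^*A_U\|_{2\to2}\le\delta\qquad\text{and}\qquad\|A_U^*\|_{2\to2}\le\sqrt{1+\delta}.\tag{1}
$$

### 2.1 Decay of the missed energy

The first lemma describes one iteration, leading from an index set $R$ to an index set $R'$.

**Lemma 1.** *Let $x$ be $s$-sparse and let $y=Ax$. Let $x'$ minimize $\|y-Az\|_2$ subject to $\operatorname{supp}(z)\subseteq R$, and let $R'$ be an index set of $t\ge s$ largest absolute entries of $v:=x'+A^*(y-Ax')$. If $U:=S\cup R\cup R'$ satisfies $\delta_{|U|}\le\delta<1$, then*

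$$
\|x_{S\setminus R'}\|_2\le\rho\,\|x_{S\setminus R}\|_2 .
$$

*Proof.* Put $w:=(x-v)_U$. The normal equations for $x'$ say that $v=x'$ on $R$. Thus $x-x'$ equals $w$ on $R$ and equals $x$ outside $R$, which gives

$$
\|x-x'\|_2^2\le\|w\|_2^2+\|x_{S\setminus R}\|_2^2.\tag{2}
$$

Since $|S\setminus R'|\le|R'\setminus S|$, the choice of $R'$ gives $\|v_{S\setminus R'}\|_2\le\|v_{R'\setminus S}\|_2=\|w_{R'\setminus S}\|_2$. As $x=w+v$ on $U$, it follows that

$$
\|x_{S\setminus R'}\|_2\le\|w_{S\setminus R'}\|_2+\|w_{R'\setminus S}\|_2\le\sqrt2\,\|w\|_2.\tag{3}
$$

Finally, $x-x'$ is supported on $U$, so $w=(I-A_U^*A_U)(x-x')_U$, and (1) yields $\|w\|_2\le\delta\|x-x'\|_2$. Together with (2), this gives $(1-\delta^2)\|w\|_2^2\le\delta^2\|x_{S\setminus R}\|_2^2$. Substituting in (3) proves the lemma. $\square$

### 2.2 The counting argument

The sets in the next lemma need not be nested. This matters because (HTP) may discard a correct index.

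**Lemma 2.** *Let $x$ be $s$-sparse and let $T_0,\dots,T_s\subseteq S$ satisfy $\|x_{T_n}\|_2^2\le\frac12\|x_{T_{n-1}}\|_2^2$ for $1\le n\le s$. Then $T_s=\emptyset$.*

*Proof.* Suppose not. Then, for each $n\in\{0,\dots,s\}$, we have $\|x_{T_n}\|_2>0$, and hence

$$
\sum_{i=n+1}^{s}\|x_{T_i}\|_2^2\le\big(1-2^{\,n-s}\big)\|x_{T_n}\|_2^2<\|x_{T_n}\|_2^2 .
$$

So $T_n$ contains an index $j_n$ outside $T_{n+1}\cup\dots\cup T_s$. The indices $j_0,\dots,j_s$ are $s+1$ distinct elements of $S$, which is impossible. $\square$

### 2.3 Allowing for measurement error

A small error does not disturb the halving.

**Lemma 3.** *In the setting of Lemma 1, let $y=Ax+e$ instead of $y=Ax$. If $\delta\le1/\sqrt5$ and $\|e\|_2\le\gamma x_s^*$, then*

$$
\|x_{S\setminus R'}\|_2^2\le\tfrac12\|x_{S\setminus R}\|_2^2 .
$$

*Proof.* The derivations of (2) and (3) are unchanged, but now $w=(I-A_U^*A_U)(x-x')_U-A_U^*e$. Put $a:=\|x_{S\setminus R}\|_2$ and $\phi(r):=\delta\sqrt{r^2+a^2}$. By (1) and (2),

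$$
\|w\|_2\le\phi(\|w\|_2)+\sqrt{1+\delta}\,\|e\|_2 .
$$

The function $\phi$ is $\delta$-Lipschitz and fixes $b:=\delta a/\sqrt{1-\delta^2}$. Hence either $\|w\|_2\le b$ or $(1-\delta)(\|w\|_2-b)\le\sqrt{1+\delta}\,\|e\|_2$. In both cases, (3) gives

$$
\|x_{S\setminus R'}\|_2\le\rho a+\tau\|e\|_2\le\rho a+(1/\sqrt2-\rho)\,x_s^* .
$$

If $a>0$, then $x_s^*\le a$, and the right-hand side is at most $a/\sqrt2$. If $a=0$, the right-hand side is smaller than $|x_j|$ for every $j\in S$, so $S\setminus R'=\emptyset$. $\square$

## 3 Iteration Count for Hard Thresholding Pursuit

We begin with the idealized setting.

**Theorem 4.** *If $A\in\mathbb C^{m\times N}$ satisfies*

$$
\delta_{3s}\le\frac1{\sqrt5},
$$

*then, for every $s$-sparse $x\in\mathbb C^N$, the iterates of (HTP) with $y=Ax$ satisfy $x^n=x$ for all $n\ge s$.*

*Proof.* For $n\ge1$, apply Lemma 1 with $R=S^{n-1}$, $R'=S^n$, and $\delta=1/\sqrt5$. This is allowed because $|U|\le3s$, and it gives $\|x_{T^n}\|_2^2\le\frac12\|x_{T^{n-1}}\|_2^2$. By Lemma 2, $T^s=\emptyset$, and hence $T^n=\emptyset$ for all $n\ge s$. For such $n$, the vector $x$ is feasible in $(\mathrm{HTP}_2)$ and has zero residual. The minimizer is unique because $\delta_s<1$, so $x^n=x$. $\square$

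The proof extends to the whole range $\delta:=\delta_{3s}<1/\sqrt3$. Let $k$ be the least positive integer with $\rho^{2k}\le1/2$. Applying Lemma 2 to $T^0,T^k,\dots,T^{sk}$ shows that $x^n=x$ for all $n\ge ks$. For $\delta>0$, we have $k\le1+\ln2/\ln(1/\rho^2)$, which is smaller than the explicit constant $c=1+\ln4/\ln(1/\rho^2)$ found in [1].

The experiments of [1, Subsection 6.2], run on Gaussian matrices, suggested that a bound of order $\ln s$ might hold. The next result shows that no bound below $s$ follows from restricted isometry alone.

**Proposition 5.** *For every $s\ge1$ and $\delta\in(0,1)$, there are a matrix $A\in\mathbb R^{2s\times2s}$, all of whose restricted isometry constants are at most $\delta$, and an $s$-sparse $x\in\mathbb R^{2s}$ such that the iterates of (HTP) with $y=Ax$ satisfy $x^n\ne x$ for all $n<s$.*

*Proof.* Let $S=\{1,\dots,s\}$ and $D=\{s+1,\dots,2s\}$, with indicator vectors $\mathbf 1_S$ and $\mathbf 1_D$, and let $\varepsilon=\delta/s$. The eigenvalues of

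$$
G:=I+\varepsilon\big(\mathbf 1_S\mathbf 1_D^{\top}+\mathbf 1_D\mathbf 1_S^{\top}\big)
$$

belong to $\{1-\delta,1,1+\delta\}$, so $A:=G^{1/2}$ has the required constants. Set $x_j=(\varepsilon/2)^j$ on $S$ and $x_j=0$ on $D$. It is enough to show that $n\notin S^{n-1}$ for $1\le n\le s$. This holds for $n=1$, since $S^0=\emptyset$.

Assume that it holds for some $n<s$, and put $u:=x-x^{n-1}$, a real vector. The vector thresholded at iteration $n$ is

$$
v=x+(G-I)u=x+\alpha\mathbf 1_S+\beta\mathbf 1_D,\qquad \alpha:=\varepsilon\sum_{j\in D}u_j,\quad \beta:=\varepsilon\sum_{j\in S}u_j .
$$

By the normal equations, $u=x-v$ on $S^{n-1}$, while $u=x$ elsewhere. With $p:=|S\cap S^{n-1}|$, $q:=|D\cap S^{n-1}|$, and $\sigma:=\sum_{j\in T^{n-1}}x_j\ge x_n$, this gives $\alpha=-\varepsilon q\beta$ and $\beta=\varepsilon(\sigma-p\alpha)$. Since $0\le\varepsilon p,\varepsilon q<1$, we obtain

$$
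\beta=\frac{\varepsilon\sigma}{1-\varepsilon^2pq}\ge\varepsilon x_n>x_{n+1},\qquad\text{and then}\qquad |v_{n+1}|=|x_{n+1}-\varepsilon q\beta|<\beta .
$$

All $s$ entries of $v$ on $D$ equal $\beta$, so $n+1\notin S^n$. $\square$

The example can be made underdetermined. Replace $A$ by the block diagonal matrix with blocks $A$ and $A'$, where $A'$ is any matrix with $\delta_{3s}(A')\le\delta$, and pad $x$ with zeros. The new matrix satisfies $\delta_{3s}\le\delta$. The least-squares problems split across the blocks, so $x^n$ and $v$ vanish on the new coordinates and the proof is unchanged. A standard random choice of $A'$ [4, Chapter 9] yields examples with $m\le C_\delta\, s\ln(eN/s)$ for any $N\ge 2s$. We make no claim about matrices that are entirely Gaussian.

We now pass to the realistic setting.

**Theorem 6.** *Suppose that*

$$
\delta_{3s}\le\delta\le\frac1{\sqrt5}.
$$

*If $x\in\mathbb C^N$ is $s$-sparse and $\|e\|_2\le\gamma x_s^*$, then the iterates of (HTP) with $y=Ax+e$ satisfy*

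$$
S\subseteq S^n\qquad\text{and}\qquad\|x-x^n\|_2\le\frac{\|e\|_2}{\sqrt{1-\delta}}\qquad\text{for all } n\ge s.
$$

*Proof.* Using Lemma 3 in place of Lemma 1 in the proof of Theorem 4, we get $S\subseteq S^n$ for all $n\ge s$. Let $P$ be the orthogonal projection onto the range of $A_{S^n}$. Then $Ax^n=Py=Ax+Pe$. Since $x^n-x$ is supported on $S^n$,

$$
\sqrt{1-\delta}\,\|x^n-x\|_2\le\|A(x^n-x)\|_2=\|Pe\|_2\le\|e\|_2 .\qquad\square
$$

For $\delta=1/3$, we have $\rho=1/2$ and $\tau=\sqrt6$, so $\gamma>0.084$ and $1/\sqrt{1-\delta}<1.23$. Theorem 6 therefore contains [1, Theorem 6], which assumes $\delta_{3s}\le1/3$ and has $3s$ iterations, error threshold $0.079\,x_s^*$, and reconstruction error $2.45\,\|e\|_2$.

## 4 Iteration Count for Graded Hard Thresholding Pursuit

The algorithm (GHTP) differs from (HTP) only in that $S^n$ indexes $n$ largest absolute entries (all of them if $n>N$). Lemma 3 becomes available from iteration $s$ onwards, and the count starts there.

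**Theorem 7.** *Suppose that*

$$
\delta_{5s}\le\delta\le\frac1{\sqrt5}.
$$

*If $x\in\mathbb C^N$ is $s$-sparse and $\|e\|_2\le\gamma x_s^*$, then the iterates of (GHTP) with $y=Ax+e$ satisfy*

$$
S\subseteq S^{2s-1}\qquad\text{and}\qquad\|x-x^{2s-1}\|_2\le\frac{\|e\|_2}{\sqrt{1-\delta}}.
$$

*In particular, $x^{2s-1}=x$ when $e=0$.*

*Proof.* For $s\le n\le2s-1$, we have $|S^n|\ge s$ and $|S\cup S^{n-1}\cup S^n|\le s+2n-1\le5s$. Lemma 3 thus gives $\|x_{T^n}\|_2^2\le\frac12\|x_{T^{n-1}}\|_2^2$. Applying Lemma 2 to the $s+1$ sets $T^{s-1},\dots,T^{2s-1}$ shows that $T^{2s-1}=\emptyset$. The error bound follows as in Theorem 6. $\square$

Taking $\delta=1/3$ recovers [1, Theorem 8], with $\delta_{5s}$ in place of $\delta_{9s}$ and $2s-1$ iterations in place of $4s$.
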